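\documentclass[10pt,conference,onecolumn,letterpaper]{IEEEtran}
\usepackage{cite,amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Jopt}{J^{\text{(OPT)}}}
\newcommand{\av}[1]{\big\langle #1\big\rangle_T}

\begin{document}

\title{How Much Do Selfish Users Cost Under Linear Age Rewards in Mobile Crowd-Learning?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In mobile crowd-learning, a provider pays selfish users to refresh its records of $N\ge2$ points of interest (PoIs), where the users also queue for service. Li and Liu proposed a reward that is linear in the age-of-information (AoI). They bounded its price of anarchy (PoA), which is one minus the ratio of the optimal to the selfish AoI-congestion cost. As the reward rate $\beta$ grows, their bound for stochastic systems tends to $1/2$ for equal service rates and to a larger value otherwise. We work in their model, where the arrival rate is below the total service rate and every policy sends all users of a slot to one PoI. We prove a bound that is strictly smaller on every instance and for every $\beta$. It gives
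\[
\text{PoA}\le\frac{2(N-K)}{2N-K+1-2q}+O(1/\beta),
\]
where $q$ is the probability that a slot has an arrival and $1-K/N$ is the Gini coefficient of the service rates. For equal rates, the PoA therefore tends to zero. For every $N$, $q$ and integer $1\le k\le N$, the first term at $K=k$ is exactly the worst-case limiting PoA over instances with $K\ge k$. The order $1/\beta$ is also optimal in the worst case. When the arrival rate is below $N$ times the smallest service rate, we determine the limiting PoA of each instance to within $1/(N-1)$. Finally, PoI-dependent reward rates, computed from the arrival and service rates, bring the limiting PoA below $1/2$ however unequal the service rates are.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many mobile services learn about the world from their own users. A driver who stops at a gas station or a parking garage reports what she finds, and later drivers decide on the basis of her report. Such a {\em crowd-learning} service is useful only while its records of these points of interest (PoIs) are recent, that is, while their age-of-information (AoI) is small. The provider cannot dispatch users to the stale PoIs. It can only pay them, and its payments also decide where queues build up.

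Li and Liu \cite{LL19,LL21} introduced a stochastic model of this problem, together with a simple mechanism that pays $\beta$ per unit of age removed. They measured its efficiency by the price of anarchy (PoA), normalized so that $0$ means no loss. Their main theorem \cite[Theorem~2]{LL19} bounds the PoA of a joint AoI-congestion cost. As $\beta\to\infty$, the bound tends to $1/2$ when all PoIs serve at the same rate, although their simulations suggest that the true limit is $0$. They attribute this gap to the inability of one-slot drift analysis to see Round-Robin behavior. Three questions remain:
\begin{itemize}
\item[1)] Does the PoA vanish when the service rates are equal?
\item[2)] Exactly how large can it be when they are unequal?
\item[3)] Can a linear reward keep the PoA away from $1$ for all service rates?
\end{itemize}

The main difficulty is that a large reward does not make the queues negligible. A slow PoI that cannot absorb a $1/N$ share of the users builds a queue of order $\beta$, which changes both the order of visits and the leading term of the cost. We handle this with a Lyapunov function that has one term for each {\em pair} of PoIs, namely the larger of the two benefits that they offer to a user. It records the ranking of the PoIs, and yet it can be analyzed one slot at a time.

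Let $q$ be the probability that a slot has an arrival. Let $K=N(1-G)$, where $G$ is the Gini coefficient of the $N$ service rates, so that $K=N$ exactly when the rates are equal. In the model of \cite{LL19}, restated in Section~\ref{sec:model}, our contributions are as follows:
\begin{itemize}
\item First, we prove a PoA bound that is strictly below that of \cite[Theorem~2]{LL19} on every instance and for every reward rate. It is at most $\frac{2(N-K)}{2N-K+1-2q}+O(1/\beta)$. For equal service rates the PoA is thus $O(1/\beta)$, with a constant that does not deteriorate in heavy traffic.

\item Next, when the arrival rate is below $N$ times the smallest service rate, we find the exact leading term of the selfish cost. This determines the limiting PoA of each such instance to within $1/(N-1)$.

\item We then show that the bound is tight. For every integer $1\le k\le N$, the supremum of the limiting PoA over instances with $K\ge k$ equals $\frac{2(N-k)}{2N-k+1-2q}$. Under the above restriction on the arrival rate, it equals $\frac{N-k}{N+1-2q}$. The order $1/\beta$ of the remainder is optimal in the worst case.

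\item Finally, we show that a provider who knows the arrival and service rates can choose PoI-dependent reward rates whose limiting PoA is below $1/2$ on every instance.
\end{itemize}

Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:model} and~\ref{sec:mech} describe the model and the mechanism. Sections~\ref{sec:general}--\ref{sec:tuned} prove the four results in turn. Section~\ref{sec:num} evaluates the bounds, and Section~\ref{sec:concl} concludes.

\section{Related Work}\label{sec:related}

{\bf a) Incentives for Fresh Information:}
The model, the mechanism and the cost function are due to Li and Liu \cite{LL19}; see also their journal version \cite{LL21}. To our knowledge, theirs is the best previous PoA bound for the stochastic model. Later work has studied predictions in crowd-learning \cite{YLL20} and dynamic prices for sampling fresh information \cite{WD20,LD22}. Recently, Li, Duan and Shroff \cite{LDS26} considered customers who learn queue lengths from each other, and designed side payments that keep the discounted welfare within a factor two of the optimum. These works address different models or objectives.

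\smallskip
{\bf b) Age-Based Scheduling:}
Lyapunov functions that are quadratic in the queues and linear in the ages appear in the work of Li, Li and Eryilmaz \cite{LLE14} on service regularity, with a guarantee of a factor two in special networks. We start from the function of this type in \cite{LL19} and add the pairwise terms. Several of our other ingredients are adapted from earlier work. Kadota et al.\ \cite{KSUSM18} proved that serving the oldest source is optimal in symmetric broadcast networks, and they bounded the age from below through the lengths of inter-update intervals. A version with throughput constraints is in \cite{KSM19}. The reward rates of Section~\ref{sec:tuned} follow the Max-Weight tuning of Kadota and Modiano \cite{KM19}. The comparison schedule in Lemma~\ref{lem:schedule} interleaves randomly shifted arithmetic progressions, an idea used by Kleinberg and Immorlica \cite{KI18}.

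\section{Network Model and Problem Statement}\label{sec:model}

There are $N\ge2$ PoIs, and time is slotted. In slot $t$, a batch of $A[t]$ users arrives, and PoI $n$ can serve $R_n[t]$ users. These nonnegative integer variables are independent of each other and of the past, and their laws do not depend on $t$. We write
\[
\lambda\triangleq\bE[A]>0,\quad q\triangleq\Pr\{A>0\},\quad \mu_n\triangleq\bE[R_n]>0,\quad \mu_\Sigma\triangleq\sum_n\mu_n,\quad w_n\triangleq\frac{\mu_n}{\mu_\Sigma},
\]
and we let $\mu_{\min}$ and $\mu_{\max}$ be the extreme service rates. Throughout, $\bE[A^2]<\infty$, $R_n\le R_{\max}$ and $\lambda<\mu_\Sigma$.

A {\em policy} selects one PoI in each slot. It may use the whole past and may randomize, but it does not know $A[t]$ or $R_n[t]$ in advance. Let $S_n[t]$ indicate that PoI $n$ is selected. We call $t$ an {\em arrival slot} if $A[t]>0$, and we then say that the selected PoI is {\em visited}. The queue-length and the age of PoI $n$ start at zero and evolve as
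\begin{equation}\label{eq:dyn}
Q_n[t+1]=\big(Q_n[t]+A[t]S_n[t]-R_n[t]\big)^+,\qquad
\Delta_n[t+1]=(\Delta_n[t]+1)\big(1-S_n[t]\ind_{\{A[t]>0\}}\big).
\end{equation}
Each PoI has a price $p_n[t]$ and a recorded price $r_n[t]$, both in $[p_{\min},p_{\max}]\subset(0,\infty)$. A visit in slot $t$ sets $r_n[t+1]=p_n[t]$, and otherwise the record is unchanged. Prices may vary arbitrarily, provided they do not anticipate future arrivals or services.

For a process $X$, write $\av{X}\triangleq\frac1T\sum_{t=0}^{T-1}\bE[X[t]]$. Given $\beta,\gamma>0$, the cost of a policy is
\begin{equation}\label{eq:cost}
\limsup_{T\to\infty}\Big\langle\frac{\gamma\epsilon}{N}\sum_nQ_n+\beta\sum_nw_n\Delta_n\Big\rangle_T ,
\end{equation}
where, as in \cite{LL19}, $\epsilon$ is any number satisfying
\begin{equation}\label{eq:eps}
0<\epsilon/N\le\mu_n/\lambda-w_n\qquad\text{for all }n.
\end{equation}
An {\em instance} consists of the arrival and service laws, the prices and $\epsilon$. We denote the infimum of \eqref{eq:cost} over all policies by $\Jopt(\beta,\gamma)$.

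We will often use $h_n[t]\triangleq\Delta_n[t]+1$. It equals $t-s$ if the last visit to $n$ before $t$ was in slot $s$, and $t+1$ if there was no visit. Similarly, let $g_j[t]\triangleq t-s$ if $s$ is the $j$-th most recent arrival slot before $t$, and let $g_j[t]\triangleq t+1$ if there is no such slot. Then $g_j[t]$ is distributed as a sum of $j$ independent geometric variables of mean $1/q$, truncated at $t+1$. Hence
\begin{equation}\label{eq:g}
\lim_{t\to\infty}\bE[g_j[t]]=j/q,\qquad \bE[g_j^2[t]]\le2j^2/q^2 .
\end{equation}

\section{The Linear AoI-Based Reward Mechanism}\label{sec:mech}

Under the mechanism of \cite{LL19}, a report on PoI $n$ earns $\beta\Delta_n[t]$. Users with congestion sensitivity $\gamma$ therefore select
\begin{equation}\label{eq:selfish}
n^*[t]\in\argmax_n\big(\beta\Delta_n[t]-\gamma Q_n[t]-r_n[t]\big).
\end{equation}
All our results hold for every rule that breaks ties without anticipating the future. Let $J(\beta,\gamma)$ be the cost of this policy. The PoA is
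\[
\rho(\beta,\gamma)\triangleq1-\Jopt(\beta,\gamma)/J(\beta,\gamma),
\]
and the {\em limiting PoA} is $\rho_\infty\triangleq\limsup_{\beta\to\infty}\rho(\beta,\gamma)$, with $\gamma$ and the instance fixed.

To state the bounds, define
\[
c(x)\triangleq\frac{x}{2q}-1,\qquad
B\triangleq\frac{\gamma}{2\lambda}\Big(\bE[A^2]+\sum_n\bE[R_n^2]\Big),\qquad
C\triangleq B+p_{\max}-p_{\min}.
\]
Let $M$ be $\epsilon/N$ times the stationary mean of the pooled queue $\Phi[t+1]=(\Phi[t]+A[t]-\sum_nR_n[t])^+$. In this notation, \cite[Theorem~2]{LL19} reads
\begin{equation}\label{eq:LL}
\rho(\beta,\gamma)\le1-\frac{\gamma M_0+\beta\,c(\mu_\Sigma/\mu_{\max}+q)}{B+p_{\max}+\beta\,c(2N)}.
\end{equation}
Here
\[
M_0\triangleq\frac{\epsilon\big(\mathrm{Var}(A)+\sum_n\mathrm{Var}(R_n)+(\mu_\Sigma-\lambda)^2\big)}{2N(\mu_\Sigma-\lambda)}-\frac{\epsilon R_{\max}}2\le M
\]
is the estimate of $M$ that \cite{LL19} takes from \cite[Lemma~5]{ES12}. We use $M_0\le M$ only to compare the bounds.

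\smallskip
\underline{\em A Motivating Example (Where the Factor Two Is Lost):}
Suppose that one user arrives per slot, is served at once, and sees equal prices. The users then cycle through the PoIs, and the mean age is $(N-1)/2$. A visit lowers the Lyapunov function $\sum_nh_n$ by the {\em largest} $h_n$, so its drift certifies only the bound $N-1$. Consider instead $\sum_{m\le n}\min\{h_m,h_n\}$. Setting the largest coordinate to zero lowers this function by exactly $\sum_nh_n$, which is the quantity we want to bound. Lemma~\ref{lem:drift} extends this observation to queues, prices and unequal rates. \qed

\smallskip
Our bounds depend on the heterogeneity of the PoIs through
\begin{equation}\label{eq:KL}
K\triangleq\sum_{m=1}^N\sum_{n=1}^N\min\{w_m,w_n\},\qquad
\Lambda\triangleq\min\Big\{\sum_n\frac{w_n}{f_n}:\ \sum_nf_n=1,\ 0<f_n\le\frac{\mu_n}{\lambda}\Big\},
\end{equation}
and $\Gamma\triangleq\max\{K+1,\Lambda+q\}$. Note that $K=N(1-G)$, where $G=\frac1{2N}\sum_{m,n}|w_m-w_n|$ is the Gini coefficient. We have
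\begin{equation}\label{eq:chain}
1<\mu_\Sigma/\mu_{\max}\le K\le\Lambda\le N.
\end{equation}
Indeed, $w_mw_n/\max_jw_j\le\min\{w_m,w_n\}\le\sqrt{w_mw_n}$, the Cauchy--Schwarz inequality gives $(\sum_n\sqrt{w_n})^2\le\Lambda$, and $f=w$ is feasible in \eqref{eq:KL}.

\section{Price of Anarchy: General Stochastic Cases}\label{sec:general}

Our first main result is the following.

\begin{thm}[Joint AoI-Congestion PoA]\label{thm:main}
For every instance and all $\beta,\gamma>0$,
\begin{equation}\label{eq:sandwich}
\gamma M+\beta\,c(\Gamma)\le\Jopt(\beta,\gamma)\le J(\beta,\gamma)\le C+\beta\,c(2N-K+1).
\end{equation}
Consequently,
\begin{equation}\label{eq:main}
\rho(\beta,\gamma)\le1-\frac{\gamma M+\beta\,c(\Gamma)}{C+\beta\,c(2N-K+1)}
\le\frac{2(N-K)}{2N-K+1-2q}+\frac{2qC}{\beta(N+1-2q)}.
\end{equation}
\end{thm}

The proof rests on a drift inequality. We state it for PoI-dependent reward rates $b_n$, which will be needed in Section~\ref{sec:tuned}. Rule \eqref{eq:selfish} is the case $b_n=\beta$, since a common constant does not change the maximizer.

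\begin{lem}[Pairwise Drift Bound]\label{lem:drift}
Let $b_1,\dots,b_N>0$, and suppose that in each slot the selected PoI maximizes $y_n[t]\triangleq b_nh_n[t]-\gamma Q_n[t]-r_n[t]$. Then, for every probability vector $f$,
\begin{equation}\label{eq:drift}
\limsup_{T\to\infty}\Big\langle\sum_nf_nb_nh_n+\gamma\sum_n\Big(\frac{\mu_n}\lambda-f_n\Big)Q_n\Big\rangle_T\le\frac Wq+C,
\end{equation}
where $W\triangleq\sum_nb_n-\sum_{m<n}\min\{f_m,f_n\}\min\{b_m,b_n\}$.
\end{lem}

\begin{proof}
Put $a_{mn}\triangleq\min\{f_m,f_n\}$. For $y\in\mathbb R^N$, define
\[
V(y)\triangleq\sum_ny_n-\sum_{m<n}a_{mn}\max\{y_m,y_n\}.
\]

{\bf Step 1)}: We establish two properties of $V$. Let $y_j$ be a largest coordinate of $y$, and let $y'$ be obtained by replacing it with any real number $z$. Since $\max\{z,y_m\}\ge y_m$, $a_{jm}\le f_m$ and $y_j\ge y_m$,
\begin{align}
V(y')-V(y)&=z-y_j+\sum_{m\ne j}a_{jm}\big(y_j-\max\{z,y_m\}\big)\nonumber\\
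&\le z-y_j+\sum_mf_m(y_j-y_m)=z-\sum_mf_my_m.\label{eq:P1}
\end{align}
Next, for all $y,d\in\mathbb R^N$ we have $\max\{y_m+d_m,y_n+d_n\}\ge\max\{y_m,y_n\}+\min\{d_m,d_n\}$. Hence, if $d_n\ge b_n$ for all $n$,
\begin{equation}\label{eq:P2}
V(y+d)-V(y)\le W+\sum_n(d_n-b_n).
\end{equation}

{\bf Step 2)}: We bound the increment of $U[t]\triangleq V(y[t])+\gamma\sum_nQ_n[t]$ on every sample path. Fix a slot $t$, omit it from the notation, and let $j$ be the selected PoI. Let $D_n\triangleq Q_n+AS_n-Q_n[t+1]\ge0$ be the number of departures from PoI $n$, and put $d_n\triangleq b_n+\gamma D_n$. The term $\gamma\sum_nQ_n$ changes by $\gamma A-\gamma\sum_nD_n$.

If $A=0$, then $y[t+1]=y+d$, and \eqref{eq:P2} gives $U[t+1]-U[t]\le W$. If $A>0$, then $y[t+1]=y'+d$, where $y'$ is as in Step~1 with $z=-\gamma Q_j-\gamma A-p_j$. In this case \eqref{eq:P1} and \eqref{eq:P2} give
\[
U[t+1]-U[t]\le W-\gamma Q_j-p_j-\sum_nf_ny_n .
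\]
Substituting the definition of $y_n$, we obtain in both cases
\begin{equation}\label{eq:U}
U[t+1]-U[t]\le W+\ind_{\{A>0\}}\Big(p_{\max}-p_{\min}-\sum_nf_nb_nh_n+\gamma\sum_nf_nQ_n-\gamma Q_j\Big).
\end{equation}

{\bf Step 3)}: We cancel the term $\gamma Q_j$. Let $\mathcal F_t$ denote the past, including the selection in slot $t$. From \eqref{eq:dyn} and $(AS_n-R_n)^2\le A^2S_n+R_n^2$,
\begin{equation}\label{eq:Q2}
\frac\gamma{2\lambda}\bE\Big[\sum_n\big(Q_n^2[t+1]-Q_n^2\big)\,\Big|\,\mathcal F_t\Big]\le B+\gamma Q_j-\gamma\sum_n\frac{\mu_n}\lambda Q_n .
\end{equation}
Let $L[t]\triangleq\frac1qU[t]+\frac\gamma{2\lambda}\sum_nQ_n^2[t]$. The bracket in \eqref{eq:U} is $\mathcal F_t$-measurable, and the indicator has conditional mean $q$. Thus \eqref{eq:U} and \eqref{eq:Q2} yield
\begin{equation}\label{eq:L}
\bE\big[L[t+1]-L[t]\,\big|\,\mathcal F_t\big]\le\frac Wq+C-\sum_nf_nb_nh_n-\gamma\sum_n\Big(\frac{\mu_n}\lambda-f_n\Big)Q_n .
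\end{equation}
Each $L[t]$ is integrable because $\bE[A^2]<\infty$. Moreover, $\max\{y_m,y_n\}\le b_mh_m+b_nh_n$ and $\sum_{m\ne n}a_{mn}\le1$, so
\[
U[t]=\sum_n(b_nh_n-r_n)-\sum_{m<n}a_{mn}\max\{y_m,y_n\}\ge-Np_{\max}.
\]
Hence $L$ is bounded below. Taking expectations in \eqref{eq:L} and averaging over $t<T$ proves \eqref{eq:drift}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first bound the selfish cost from above. We then give two lower bounds on the age under any policy.

{\bf Step 1)}: Apply Lemma~\ref{lem:drift} with $b_n=\beta$ and $f=w$. Since $\sum_{m<n}\min\{w_m,w_n\}=(K-1)/2$, we have $W=\beta(2N-K+1)/2$. By \eqref{eq:eps} and $h_n=\Delta_n+1$,
\[
J(\beta,\gamma)\le C+W/q-\beta=C+\beta\,c(2N-K+1).
\]

{\bf Step 2)}: Under any policy, each arrival slot refreshes only one PoI. The $j$-th smallest of $h_1[t],\dots,h_N[t]$ is therefore at least $g_j[t]$. Let $f$ be a probability vector with sorted entries $f_{(1)}\ge\dots\ge f_{(N)}$. The rearrangement inequality gives $\sum_nf_nh_n[t]\ge\sum_jf_{(j)}g_j[t]$. Also, $\sum_{m,n}\min\{f_m,f_n\}=\sum_j(2j-1)f_{(j)}$. By \eqref{eq:g},
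\begin{equation}\label{eq:order}
\liminf_{T\to\infty}\Big\langle\sum_nf_nh_n\Big\rangle_T\ge\frac1q\sum_jjf_{(j)}=\frac1{2q}\Big(1+\sum_{m,n}\min\{f_m,f_n\}\Big).
\end{equation}
For $f=w$, this says that $\liminf_T\av{\sum_nw_n\Delta_n}\ge c(K+1)$.

{\bf Step 3)}: Consider a policy of finite cost. Then $\liminf_T\bE[\sum_nQ_n[T]]/T=0$. Choose a sequence $\mathcal T$ of horizons along which this ratio tends to $0$ and each $\av{S_n}$ converges, say to $f_n$. By \eqref{eq:dyn}, $\lambda\av{S_n}\le\mu_n+\bE[Q_n[T]]/T$. If $v_n(T)$ is the number of visits to $n$ before slot $T$, it follows that
\begin{equation}\label{eq:freq}
\bE[v_n(T)]/T\to qf_n\ \text{ along }\mathcal T,\qquad \sum_nf_n=1,\qquad f_n\le\mu_n/\lambda .
\end{equation}
Cut $\{0,\dots,T-1\}$ after each visit to $n$. This gives at most $v_n(T)+1$ {\em runs}, and $h_n$ takes the values $1,\dots,I$ in a run of length $I$. By the inequalities of Cauchy--Schwarz and Jensen,
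\begin{equation}\label{eq:runs}
\bE\Big[\sum_{\text{runs}}I^2\Big]\ge\frac{T^2}{\bE[v_n(T)]+1}.
\end{equation}
Since $\sum_{t<T}h_n[t]=\frac12\sum_{\text{runs}}I^2+\frac T2$, we get $\liminf_{T\in\mathcal T}\av{h_n}\ge\frac1{2qf_n}+\frac12$. The cost is finite, so $f_n>0$, and $f$ is feasible in \eqref{eq:KL}. Therefore $\liminf_{T\in\mathcal T}\av{\sum_nw_n\Delta_n}\ge c(\Lambda+q)$.

{\bf Step 4)}: Start the pooled queue at $\Phi[0]=0$. By induction, $\sum_nQ_n[t]\ge\Phi[t]$, and $\bE[\Phi[t]]$ increases to the stationary mean. Evaluating \eqref{eq:cost} along $\mathcal T$ and using Steps~2 and~3 proves the lower bound in \eqref{eq:sandwich}. The first inequality in \eqref{eq:main} follows. Since $M\ge0$ and $\Gamma\ge K+1$, the middle expression in \eqref{eq:main} is at most
\[
\frac{C+\beta(N-K)/q}{\beta\,c(2N-K+1)}=\frac{2(N-K)+2qC/\beta}{2N-K+1-2q}.
\]
The second inequality now follows from $K\le N$.
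\end{proof}

\begin{rem}
i) The first bound in \eqref{eq:main} is strictly smaller than \eqref{eq:LL} for every instance and all $\beta,\gamma$. By \eqref{eq:chain} and $M\ge M_0$, the numerator of its fraction is positive and no smaller, while the denominator is strictly smaller.

ii) If the service rates are equal, then $K=N$. Since $q\le\min\{1,\lambda\}$, we get
\[
\rho(\beta,\gamma)\le\frac{\gamma\big(\bE[A^2]+\sum_n\bE[R_n^2]\big)+2(p_{\max}-p_{\min})}{(N-1)\beta}.
\]
This proves the convergence to zero observed numerically in \cite{LL19}. The bound does not involve the gap $\mu_\Sigma-\lambda$, and the service laws need only have equal means.
\end{rem}

\section{Price of Anarchy: When Round-Robin Is Stable}\label{sec:light}

If $\lambda<N\mu_{\min}$, every PoI can absorb an equal share of the users. We can then estimate the limiting PoA of each instance from both sides.

\begin{thm}[Limiting PoA of Individual Instances]\label{thm:light}
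If $\lambda<N\mu_{\min}$, then $J(\beta,\gamma)/\beta\to c(N+1)$ as $\beta\to\infty$, and $\rho(\beta,\gamma)$ converges. Its limit satisfies
\[
\frac{N-1-\Lambda}{N+1-2q}\le\rho_\infty\le\frac{N+1-\Gamma}{N+1-2q}.
\]
In particular, $\big|\rho_\infty-\frac{N-\Lambda}{N+1-2q}\big|\le\frac1{N-1}$.
\end{thm}

To bound the PoA from below, we need a good unselfish policy. Observe that $\Jopt(\beta,\gamma)/\beta$ is nonincreasing in $\beta$, so it has a limit. The next lemma holds for every instance.

\begin{lem}[A Periodic Schedule]\label{lem:schedule}
Let $f$ be a rational probability vector with $0<\lambda f_n<\mu_n$ for all $n$, and let $e(f)\triangleq\sum_{m,n:\,f_m\ne f_n}w_nf_m\le1$. Then
\[
\lim_{\beta\to\infty}\frac{\Jopt(\beta,\gamma)}\beta\le c\Big(\sum_n\frac{w_n}{f_n}+1+e(f)\Big).
\]
Consequently, this limit is at most $c(\Lambda+2)$.
\end{lem}

\begin{proof}
Write $f_n=P_n/P$ with integers $P_n$ and $P$. Take a cyclic word of length $P$ in which the letter $n$ occurs $P_n$ times, and send the successive nonempty batches to the PoIs in this order.

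Suppose that two consecutive occurrences of $n$ are $I$ positions apart. The time $\tau$ between the two visits is a sum of $I$ independent geometric variables of mean $1/q$. In this time $h_n$ accumulates $\tau(\tau+1)/2$, whose mean is $I(I+1)/(2q^2)$. One period of the word lasts $P/q$ slots on average, so the renewal-reward theorem gives
\begin{equation}\label{eq:word}
\lim_{T\to\infty}\av{h_n}=\frac1{2qP}\sum_{\text{gaps of }n}I(I+1).
\end{equation}
The sample-path average has the same limit almost surely.

The queues are stable under any such word. Let $\tau_i$ be the length of period $i$, and let $X_i$ and $Y_i$ be the arrivals and the offered service at PoI $n$ in that period. These triples are i.i.d.\ with finite second moments, and $\bE[X_i]=P_n\lambda/q<P\mu_n/q=\bE[Y_i]$. The backlog $Q^{(i)}$ at the start of period $i$ is independent of the $i$-th triple, and $Q^{(i+1)}\le(Q^{(i)}-Y_i)^++X_i$. Squaring gives
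\[
(Q^{(i+1)})^2\le(Q^{(i)})^2+X_i^2+Y_i^2-2Q^{(i)}(Y_i-X_i),
\]
so $\sum_{i<T}\bE[Q^{(i)}]=O(T)$. Since $\sum_{t<T}Q_n[t]\le\sum_{i<T}\tau_i(Q^{(i)}+X_i)$, the queueing cost is finite. It does not depend on $\beta$.

It remains to choose the word. For each $n$, place $P_n$ equally spaced copies of the letter $n$ on a circle and rotate them by a uniform random angle, independently for different $n$. Read the letters around the circle. Fix the rotation of $n$ and one of its gaps. The numbers of copies of the letters $m\ne n$ in this gap are independent. Each takes only the values $\lfloor f_m/f_n\rfloor$ and $\lceil f_m/f_n\rceil$, and has mean $f_m/f_n$. Its variance is thus at most $f_m/f_n$, and is zero if $f_m=f_n$. Hence $\bE[I]=1/f_n$ and $f_n\mathrm{Var}(I)\le\sum_{m:f_m\ne f_n}f_m$. The mean of \eqref{eq:word} over the rotations is therefore at most
\[
\frac1{2q}\Big(\frac1{f_n}+1+\sum_{m:\,f_m\ne f_n}f_m\Big).
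\]
Multiply by $w_n$ and sum over $n$. Some word does at least as well as the mean, which proves the first claim. For the second, note that $w$ satisfies the inequality constraints in \eqref{eq:KL} strictly. Hence the vectors $f$ allowed in the lemma are dense in the feasible set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:light}]
Let $h^*\triangleq(N+1)/(2q)$ and $\kappa\triangleq\mu_{\min}/\lambda-1/N>0$. We show that the mean queues stay bounded as $\beta$ grows, and then that the mean of every $h_n$ tends to $h^*$.

{\bf Step 1)}: Apply Lemma~\ref{lem:drift} with $b_n=\beta$ and $f_n=1/N$, so that $W/q=\beta h^*$. For the same $f$, \eqref{eq:order} gives $\liminf_T\av{\frac1N\sum_nh_n}\ge h^*$. Therefore
\begin{equation}\label{eq:light1}
\limsup_{T\to\infty}\Big\langle\gamma\sum_nQ_n\Big\rangle_T\le\frac C\kappa,\qquad
\limsup_{T\to\infty}\Big\langle\frac1N\sum_nh_n\Big\rangle_T\le h^*+\frac C\beta .
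\end{equation}
Call a slot {\em irregular} if the selected PoI does not have the largest age. By \eqref{eq:selfish}, this requires $\gamma\sum_nQ_n[t]+p_{\max}\ge\beta$. By Markov's inequality, the expected long-run fraction of irregular slots is at most $C'/\beta$, where $C'\triangleq C/\kappa+p_{\max}$.

{\bf Step 2)}: Fix $n$ and split time into blocks of $\ell$ slots. A visited PoI becomes strictly the youngest. Hence, in a block without irregular slots, the batches are assigned cyclically in one of the $N!$ orders. Let $Z_\ell$ be the minimum over these orders of the block average of $h_n$, computed as if $h_n=1$ at the start of the block. Then $Z_\ell\le\ell$, and $Z_\ell$ depends only on the arrivals in the block. The true block average is at least $Z_\ell$ minus $\ell$ times the number of irregular slots in the block. Thus
\[
\liminf_{T\to\infty}\av{h_n}\ge\bE[Z_\ell]-\ell^2C'/\beta .
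\]
Apply the almost sure form of \eqref{eq:word}, with $I=P=N$, to each of the $N!$ orders. It shows that $Z_\ell\to h^*$ almost surely for the first block as $\ell\to\infty$. By Fatou's lemma, $\liminf_\ell\bE[Z_\ell]\ge h^*$. Letting $\beta\to\infty$ and then $\ell\to\infty$, we get $\liminf_\beta\liminf_T\av{h_n}\ge h^*$ for every $n$. The second bound in \eqref{eq:light1} then forces $\limsup_\beta\limsup_T\av{h_n}\le h^*$ for every $n$. Together with the first bound in \eqref{eq:light1}, this gives $J/\beta\to h^*-1=c(N+1)$.

{\bf Step 3)}: By Theorem~\ref{thm:main} and Lemma~\ref{lem:schedule}, the limit of $\Jopt/\beta$ lies in $[c(\Gamma),c(\Lambda+2)]$. Dividing by $c(N+1)$ gives both bounds. The last claim follows from $\Gamma\ge\Lambda$ and $q\le1$.
\end{proof}

\section{Price of Anarchy: The Worst Case}\label{sec:tight}

We now prove lower bounds that match the two terms on the right of \eqref{eq:main}.

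\begin{thm}[Exact Worst-Case PoA]\label{thm:tight}
Fix $\gamma>0$. In (a) and (b), also fix $N\ge2$, $q\in(0,1]$ and an integer $1\le k\le N$.
\begin{itemize}
\item[(a)] Over all instances with these $N$ and $q$ and with $K\ge k$,
\[
\sup\rho_\infty=\frac{2(N-k)}{2N-k+1-2q}.
\]
\item[(b)] Over those among them that satisfy $\lambda<N\mu_{\min}$,
\[
\sup\rho_\infty=\frac{N-k}{N+1-2q}.
\]
\item[(c)] For every $\beta\ge4\gamma$, there is an instance with two identical PoIs, $q=1$ and $C\le6\gamma$ such that $\rho(\beta,\gamma)\ge\gamma/(256\beta+2\gamma)$.
\end{itemize}
Parts (a) and (b) remain true if $K\ge k$ is replaced by $\mu_\Sigma/\mu_{\max}\ge k$.
\end{thm}

\begin{proof}
The right-hand sides in (a) and (b) decrease in $k$. The upper bounds thus follow from Theorems~\ref{thm:main} and~\ref{thm:light}, from $\Gamma\ge K+1$, and from \eqref{eq:chain}. For the lower bounds we may assume $k<N$. In all the instances below, the prices and the initial records equal one constant, so we drop them.

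{\bf Step 1)}: We construct the instances for (a) and (b) and bound their optimal cost. Let the arrivals be Bernoulli with mean $\lambda=q$, and let $H\ge N$ be an integer. There are $k$ {\em fast} PoIs with $R_n\equiv H^2$, and $N-k$ {\em slow} PoIs. For (a), the slow services are Bernoulli with mean $1/H$. For (b), they equal $1$, so that $\lambda<N\mu_{\min}$. In both cases $K\ge\mu_\Sigma/\mu_{\max}\ge k$, and we take the largest $\epsilon$ allowed by \eqref{eq:eps}. Below, $o(1)$ refers to $H\to\infty$.

Apply Lemma~\ref{lem:schedule} with $f_n=1/(2H)$ at the slow PoIs and the remaining mass divided equally among the fast ones. A slow PoI has $w_n\le H^{-2}$, so $w_n/f_n\to0$. A fast PoI has $w_n/f_n\to1$. Also, $e(f)\le\sum_{n\text{ slow}}(w_n+f_n)\to0$. Hence
\begin{equation}\label{eq:optH}
\lim_{\beta\to\infty}\Jopt(\beta,\gamma)/\beta\le c(k+1)+o(1).
\end{equation}
In case (b), $J/\beta\to c(N+1)$ by Theorem~\ref{thm:light}. Letting $H\to\infty$ proves (b).

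{\bf Step 2)}: For (a), we show that selfish users build long queues at the slow PoIs. Let $\beta\ge\gamma$, write $y_m=\beta h_m-\gamma Q_m$, and fix a slow PoI $n$. We claim that
\begin{equation}\label{eq:claim}
y_n[t]\le2\beta g_N[t]\qquad\text{for all }t.
\end{equation}
This is clear if $h_n[t]\le g_N[t]$. Otherwise, there are at least $N$ arrival slots before $t$, and $n$ was visited in none of the last $N$. Some other PoI $m$ was then visited in two of them, say $s<s'$. Since $m$ was selected in slot $s'$,
\[
y_n[s']\le y_m[s']\le\beta h_m[s']\le\beta(s'-s).
\]
PoI $n$ serves at most one user per slot, so $y_n$ grows by at most $\beta+\gamma\le2\beta$ per slot. Thus $y_n[t]\le2\beta(t-s)\le2\beta g_N[t]$, as claimed.

Now cut $\{0,\dots,T-1\}$ into the runs of PoI $n$, as in \eqref{eq:runs}. Consider a run of length $I$ with last slot $s$. Then $h_n[s]=I$, and $Q_n$ does not increase within the run. By \eqref{eq:claim}, for any $\theta\in(0,1)$,
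\[
\frac\gamma\beta\sum_{t\in\text{run}}Q_n[t]\ge I\big(I-2g_N[s]\big)\ge(1-\theta)I^2-\frac{g_N^2[s]}\theta .
\]
Sum over the runs, and bound the sum of the terms $g_N^2[s]$ by $\sum_{t<T}g_N^2[t]$. Using \eqref{eq:runs} and \eqref{eq:g}, we obtain
\[
\frac\gamma\beta\av{Q_n}\ge\frac{(1-\theta)T}{\bE[v_n(T)]+1}-\frac{2N^2}{q^2\theta}.
\]
The selfish policy has finite cost, so \eqref{eq:freq} applies. Since $\lambda=q$, the limit of $\bE[v_n(T)]/T$ along $\mathcal T$ is at most $1/H$. Taking $\theta=H^{-1/2}$ gives, for every slow PoI,
\[
\liminf_{T\in\mathcal T}\frac\gamma\beta\av{Q_n}\ge H-\Big(1+\frac{2N^2}{q^2}\Big)\sqrt H .
\]
Here $\epsilon/N=\frac1H\big(\frac1q-\frac1{\mu_\Sigma}\big)$ and $\mu_\Sigma\to\infty$. Each slow queue therefore contributes at least $1/q-o(1)$ to $J/\beta$. By \eqref{eq:order}, the ages contribute at least $c(k+1)$. Hence, uniformly in $\beta\ge\gamma$,
\[
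J(\beta,\gamma)/\beta\ge c(k+1)+\frac{N-k}q-o(1)=c(2N-k+1)-o(1).
\]
With \eqref{eq:optH}, this gives $\sup\rho_\infty\ge1-c(k+1)/c(2N-k+1)$, which proves (a).

{\bf Step 3)}: For (c), let $\ell\triangleq4\lceil\beta/(4\gamma)\rceil\in[\beta/\gamma,2\beta/\gamma]$ and $u\triangleq4\ell$. Take $R_1=R_2\equiv2$, $\epsilon=1/512$ and $A[t]=1+u\xi[t]$, where $\xi[t]$ is Bernoulli with mean $u^{-2}$. Then $\lambda=1+1/u$ and $\bE[A^2]\le3$, so \eqref{eq:eps} holds and $C\le6\gamma$.

Under any policy, $X\triangleq Q_1+Q_2$ satisfies $X[t+1]\le(X[t]-1)^++u\xi[t]$. Taking expectations gives $\av{\ind_{\{X>0\}}}\le1/u$. Squaring, and using $((x-1)^+)^2\le x^2-x$ for integers $x\ge0$, gives $(1-2/u)\av{X}\le1$. Thus $\av{X}\le2$, and Round-Robin shows that $\Jopt\le\beta/2+\gamma/512$.

Under the selfish policy, let $E_t$ be the event that $X[t]=0$, $\xi[t]=1$ and $\xi[t+1]=\dots=\xi[t+\ell]=0$. The time average of $\Pr\{E_t\}$ is at least $(1-1/u)u^{-2}(1-\ell u^{-2})\ge1/(2u^2)$. On $E_t$, let $n$ be the PoI visited in slot $t$. Throughout the window $\{t+1,\dots,t+\ell\}$, we have $Q_n\ge u-1-2(\ell-1)>2\beta/\gamma$, and the other queue is empty. So $n$ can be selected in this window only when $\Delta_n\ge3$. Since $\Delta_n[t+1]=0$ and $4$ divides $\ell$, at least $\ell/2$ slots of the window have $\Delta_n\ge2$.

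The windows of the events $E_t$ that occur are disjoint, and $\Delta_1+\Delta_2\ge1$ in every slot after the first. Therefore
\[
J\ge\frac\beta2\Big(1+\frac\ell2\cdot\frac1{2u^2}\Big)=\frac\beta2+\frac\beta{128\ell}\ge\frac\beta2+\frac\gamma{256}.
\]
Comparing this with the bound on $\Jopt$ proves (c).
\end{proof}

\begin{rem}
i) The formula in (a) has slope at most $2/(N-1)$ in absolute value as a function of $k$. For non-integer $k\in[1,N]$ it is still an upper bound, and applying (a) to $\lceil k\rceil$ shows that it is within $2/(N-1)$ of the supremum.

ii) Theorem~\ref{thm:tight} is a worst-case statement. The instances in (a) and (b) have very unequal rates and a light total load, and the instance in (c) depends on $\beta$.
\end{rem}

\section{PoI-Dependent Reward Rates}\label{sec:tuned}

By Theorem~\ref{thm:tight}, a common reward rate can have a PoA close to $1$ when a few of many PoIs hold most of the capacity. The provider can repair this by paying less at the slow PoIs. Since $\lambda<\mu_\Sigma$, there is a $\nu>0$ for which the numbers
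\[
f_n^*\triangleq\min\{\mu_n/\lambda,\ \nu\sqrt{w_n}\}
\]
sum to one. Each $f_n^*$ minimizes $w_n/x+x/\nu^2$ over $0<x\le\mu_n/\lambda$, so $f^*$ attains the minimum in \eqref{eq:KL}. Let a report on PoI $n$ earn $b_n(\Delta_n[t]+1)$, where
\begin{equation}\label{eq:tuned}
b_n\triangleq\sqrt\beta\,\frac{w_n}{f_n^*}=\sqrt\beta\,\max\Big\{\frac\lambda{\mu_\Sigma},\frac{\sqrt{w_n}}\nu\Big\}.
\end{equation}
Users then select PoIs as in Lemma~\ref{lem:drift}. The cost is still \eqref{eq:cost}, with $\beta$ as the weight on freshness.

\begin{thm}[PoA with PoI-Dependent Rates]\label{thm:tuned}
For every instance and every $\gamma>0$, the PoA $\widetilde\rho(\beta,\gamma)$ under the reward rates \eqref{eq:tuned} satisfies
\[
\limsup_{\beta\to\infty}\widetilde\rho(\beta,\gamma)\le1-\frac{\Gamma-2q}{2\Lambda-K+1-2q}<\frac12 .
\]
\end{thm}

\begin{proof}
We apply Lemma~\ref{lem:drift} once for the ages and once for the queues.

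{\bf Step 1)}: Take $f=f^*$. Both $f_n^*$ and $b_n$ are nondecreasing functions of $w_n$, so
\[
\min\{f_m^*,f_n^*\}\min\{b_m,b_n\}=\sqrt\beta\min\{w_m,w_n\}.
\]
Hence $W=\sqrt\beta\,(\Lambda-\frac{K-1}2)$. The queue terms in \eqref{eq:drift} are nonnegative, and dropping them gives
\[
\limsup_{T\to\infty}\Big\langle\sum_nw_n\Delta_n\Big\rangle_T\le c(2\Lambda-K+1)+C/\sqrt\beta .
\]

{\bf Step 2)}: Take $f=w$, for which $W\le\sqrt\beta\Lambda$, and drop the age terms. By \eqref{eq:eps}, the queueing cost is at most $\sqrt\beta\Lambda/q+C$. The total cost is thus at most $\beta\,c(2\Lambda-K+1)+O(\sqrt\beta)$, while $\Jopt\ge\beta\,c(\Gamma)$. This proves the first inequality. The second holds because $K>1$ implies $2(\Gamma-2q)\ge2\Lambda-2q>2\Lambda-K+1-2q>0$.
\end{proof}

\begin{rem}
Since $\Gamma\ge K+1$, the bound is at most $\frac{2(\Lambda-K)}{2\Lambda-K+1-2q}$. This is the leading term of \eqref{eq:main} with $N$ replaced by $\Lambda$. On the instances of Theorem~\ref{thm:tight}(a) and (b), both $K$ and $\Lambda$ tend to $k$ as $H\to\infty$. Unless $k=q=1$, the limiting PoA under \eqref{eq:tuned} therefore tends to zero along these worst-case families.
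\end{rem}

\section{Numerical Results}\label{sec:num}

The table below evaluates the bounds as $\beta\to\infty$ for $N=10$ and Bernoulli arrivals, so that $q=\lambda$. The entries are computed from the formulas and rounded, with no simulation involved. For Theorem~\ref{thm:main} we use the first bound in \eqref{eq:main}.

\begin{center}
\begin{tabular}{l|ccc|ccc}
\hline
Service rates & $\lambda$ & $K$ & $\Lambda$ & Bound \eqref{eq:LL} & Theorem~\ref{thm:main} & Theorem~\ref{thm:tuned}\\
\hline
ten at $0.1$ & $0.9$ & $10$ & $10$ & $0.500$ & $0$ & $0$\\
five at $0.11$, five at $0.09$ & $0.9$ & $9.5$ & $9.975$ & $0.550$ & $0.064$ & $0.060$\\
two at $0.42$, eight at $0.02$ & $0.5$ & $3.6$ & $6.471$ & $0.901$ & $0.636$ & $0.361$\\
\hline
\end{tabular}
\end{center}

The first two rows are the instances simulated in \cite{LL19}. For the second, the PoA estimate reported there levels off at $0.1$, and the authors suggest that their lower bound on the optimum may be loose. Theorem~\ref{thm:main} confirms this, since the true limiting PoA is below $0.065$. The third row shows that PoI-dependent rates improve the guarantee considerably when the services are very unequal.

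\section{Conclusion}\label{sec:concl}

A Lyapunov function with pairwise terms closes the gap in the analysis of the linear AoI-based reward. With equal service rates, the PoA is $O(1/\beta)$ at every load below capacity. With unequal rates, we found the exact worst-case limiting PoA over instances with $K\ge k$, for each integer $k$. We also showed that PoI-dependent rates keep the limiting PoA below $1/2$. It remains open to determine the limiting PoA of an individual instance with $\lambda\ge N\mu_{\min}$, and to find the best guarantee that PoI-dependent linear rewards can achieve.

\begin{thebibliography}{99}

\bibitem{LL19}
B.~Li and J.~Liu, ``Can we achieve fresh information with selfish users in mobile crowd-learning?'' in \emph{Proc. WiOpt}, 2019, arXiv:1902.06149.

\bibitem{LL21}
B.~Li and J.~Liu, ``Achieving information freshness with selfish and rational users in mobile crowd-learning,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~39, 2021.

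\bibitem{YLL20}
Z.~Yuan, B.~Li, and J.~Liu, ``Can we improve information freshness with predictions in mobile crowd-learning?'' in \emph{Proc. IEEE INFOCOM Workshops}, 2020.

\bibitem{WD20}
X.~Wang and L.~Duan, ``Dynamic pricing and mean field analysis for controlling age of information,'' arXiv:2004.10050, 2020.

\bibitem{LD22}
H.~Li and L.~Duan, ``Online pricing incentive to sample fresh information,'' arXiv:2209.08711, 2022.

\bibitem{LDS26}
H.~Li, L.~Duan, and N.~B. Shroff, ``When mobile crowdsourcing meets queueing systems: Human-in-the-loop learning,'' arXiv:2606.18392, 2026.

\bibitem{LLE14}
B.~Li, R.~Li, and A.~Eryilmaz, ``Throughput-optimal scheduling design with regular service guarantees in wireless networks,'' arXiv:1405.0625, 2014.

\bibitem{KSUSM18}
I.~Kadota, A.~Sinha, E.~Uysal-Biyikoglu, R.~Singh, and E.~Modiano, ``Scheduling policies for minimizing age of information in broadcast wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~26, 2018, arXiv:1801.01803.

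\bibitem{KSM19}
I.~Kadota, A.~Sinha, and E.~Modiano, ``Scheduling algorithms for optimizing age of information in wireless networks with throughput constraints,'' \emph{IEEE/ACM Trans. Netw.}, vol.~27, 2019.

\bibitem{KM19}
I.~Kadota and E.~Modiano, ``Minimizing the age of information in wireless networks with stochastic arrivals,'' arXiv:1905.07020, 2019.

\bibitem{KI18}
R.~Kleinberg and N.~Immorlica, ``Recharging bandits,'' in \emph{Proc. IEEE FOCS}, 2018.

\bibitem{ES12}
A.~Eryilmaz and R.~Srikant, ``Asymptotically tight steady-state queue length bounds implied by drift conditions,'' \emph{Queueing Systems}, vol.~72, no.~3--4, pp.~311--359, 2012.

\end{thebibliography}

\end{document}
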